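\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}_3}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Mb}{\overline{M}}
\newcommand{\sk}[1]{[#1]_{\times}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{GPS-denied Navigation: A Short Proof of Mean-Square Boundedness for a Nonlinear Stochastic Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer on $\mathbb{SE}_2(3)$ due to Hashim estimates attitude, position, and linear velocity from exact landmark measurements and a noisy inertial measurement unit. His main theorem states that, for a bounded trajectory and bounded noise intensity, all closed-loop signals are almost semi-globally uniformly ultimately bounded in the mean square. This paper proves the theorem without a Lyapunov function. After one random rotation, the position and velocity errors solve a stable linear equation with constant coefficients, and variation of constants bounds them. The argument covers all positive gains, all initial conditions, and all moments. It extends to unknown gravity under an explicit gain condition. A separate result bounds the ultimate mean-square error by a multiple of the noise variance, provided that the landmarks are not collinear and the noise is small and of comparable strength in all directions at all times.
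\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{vehicle} without GPS can recover its attitude, position, and velocity by correcting the output of an inertial measurement unit (IMU) with sightings of known landmarks. For attitude alone, the standard geometric solution is the complementary filter on $\SO$ \cite{mahony}, and stochastic versions are studied in \cite{hbm}. The full problem is naturally posed on $\mathbb{SE}_2(3)$ \cite{barrau}, where deterministic observers with global or almost global guarantees are available \cite{wang,vangoor}; see \cite{berkane} for a recent account. Hashim \cite{hashim} proposed a landmark observer with a gain that adapts to the IMU noise. His Theorem~1 states that its signals are almost semi-globally uniformly ultimately bounded (SGUUB) in the mean square.

The argument in \cite{hashim} adds an exponentially weighted attitude function to a quartic function of the position and velocity errors. It controls the cross terms through two positive-definiteness conditions on the gains. The resulting decay rate contains the factor $1+\Tr\tilde R$, where $\tilde R$ is the attitude error, and this random factor is handled as a constant. The same scheme is used for a variant of the observer in \cite{haa}. We know of no other proof of the theorem.

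The work closest to our proof is that of Wang and Tayebi \cite[Eq.~(20)]{wang}. They showed, without noise, that centering positions at the landmark centroid turns the translational error into a linear system driven by the attitude error. In their coordinates, gyroscope noise would multiply the error. In the coordinates of \cite{hashim} it does not, but a nonlinear rotation term appears. The step added here is to remove that term with an orthogonal integrating factor. Stacking position and velocity as columns of one matrix follows \cite{vangoor}.

For a bounded trajectory and bounded noise intensity, this paper 1) proves the theorem of \cite{hashim} for all positive gains, initial conditions, and moments; 2) obtains the unknown-gravity case from the same computation, under one gain inequality; and 3) shows separately that the ultimate mean-square error is at most of the order of the noise variance, for non-collinear landmarks and small, uniformly nondegenerate noise. No lemma of \cite{hashim} is used.

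Section~\ref{sec:problem} sets up the model. Section~\ref{sec:main} recalls the observer and contains the whole proof of the main theorem. Section~\ref{sec:size}, which that proof does not need, estimates the ultimate bound. Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\xi\|_{L^m}=(\E\|\xi\|^m)^{1/m}$. The matrix with columns $x,y$ is $(x\mid y)$. The skew-symmetric matrix $\sk{x}$ is defined by $\sk{x}y=x\times y$, and $\boldsymbol{\Upsilon}(B)\in\mathbb{R}^3$ by $\sk{\boldsymbol{\Upsilon}(B)}=\frac12(B-B^\top)$.

Besides It\^o's formula and the existence theorem for equations with locally Lipschitz coefficients, the main proof uses one standard fact. If $\beta$ is a standard Brownian motion, $G$ is progressively measurable, and $m\ge2$, then
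\begin{equation}\label{eq:bdg}
\Big\|\int_0^t G\,d\beta\Big\|_{L^m}\le C_m\Big(\int_0^t\|G\|_{L^m}^2\,ds\Big)^{1/2}.
\end{equation}
For $m=2$, which is all the mean-square statement needs, this is It\^o's isometry. For $m>2$ it is the Burkholder--Davis--Gundy inequality \cite[Sec.~3.3]{ks} followed by Minkowski's inequality.

\subsection{Measurements and Dynamics}

The attitude $R\in\SO$, position $P$, and velocity $V$ obey
\begin{equation}\label{eq:true}
\dot R=R\sk{\Omega},\qquad \dot P=V,\qquad \dot V=Ra+g,
\end{equation}
where $g$ is gravity and the angular velocity $\Omega$ and apparent acceleration $a$ are locally bounded. As in \cite{hashim}, $P$ and $V$ are bounded, and fixed landmarks $p_1,\dots,p_n$ are measured exactly as $y_i=R^\top(p_i-P)$.

\begin{assum}\label{as:landmarks}
The landmarks do not all lie on one line.
\end{assum}

The IMU outputs are
\[
\Omega_m\,dt=\Omega\,dt+\Q\,d\beta_\Omega,\qquad a_m\,dt=a\,dt+\Q\,d\beta_a.
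\]
Here $\beta_\Omega,\beta_a$ are independent standard Brownian motions in $\mathbb{R}^3$, and $\Q(t)$ is a bounded, measurable, nonnegative diagonal matrix. Put $\sigma_i=\sup_t\Q_{ii}(t)$ and $\nu=\|\sigma\|$, so that $\|\Q\|\le\nu$.

\subsection{Estimates, Error, and Measurements Setup}

For estimates $\hat R,\hat P,\hat V,\hat\sigma$, the errors are
\[
\tilde R=R\hat R^\top,\quad \tilde P=P-\tilde R\hat P,\quad \tilde V=V-\tilde R\hat V,
\]
and $\tilde\sigma=\sigma-\hat\sigma$. Collect them in $x=(\tilde R-\I,\tilde P,\tilde V,\tilde\sigma)$, and let
\[
r=\tfrac14\Tr(\I-\tilde R)=\tfrac18\|\tilde R-\I\|^2\in[0,1].
\]
Given weights $s_i>0$ with sum $s_T$, set $p_c=s_T^{-1}\sum_is_ip_i$ and $M=\sum_is_i(p_i-p_c)(p_i-p_c)^\top$. The measurements determine $M\tilde R=\sum_is_i(p_i-p_c)y_i^\top\hat R^\top$, and hence
\[
J=\tfrac14\Tr(M-M\tilde R)\ge0,\qquad \Upsilon=\boldsymbol{\Upsilon}(M\tilde R).
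\]
They also determine $z=s_T^{-1}\sum_is_i(p_i-\hat Ry_i-\hat P)$. Substituting for $y_i$ gives
\begin{equation}\label{eq:z}
z=\tilde R^\top(P-p_c)-(\hat P-p_c).
\end{equation}
In \cite{hashim}, $r$, $J$, and $z$ are written $\|\tilde R\|_{\rm I}$, $\|M\tilde R\|_{\rm I}$, and $\tilde R^\top\tilde P_\varepsilon$.

\begin{defn}
Let $\mathbb{U}_s=\{\tilde R\in\SO:\Tr\tilde R=-1\}$. A signal $\xi$ is \emph{almost SGUUB in the mean square} if, for every compact set of initial errors with $\tilde R(0)\notin\mathbb{U}_s$, there are $b,\tau>0$ such that $\E\|\xi(t)\|^2\le b$ for all $t\ge\tau$ and all initial errors in the set.
\end{defn}

Initial conditions are deterministic. Positive constants $c,C$ may change from line to line. They depend only on the gains, the landmarks and weights, $g$, the bound on $P,V$, and the moment order $m$. They do not depend on $t$, $\nu$, or the initial condition.

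\section{Nonlinear Stochastic Navigation Observer}\label{sec:main}

The observer of \cite{hashim} has positive gains $k_w,k_v,k_a,\gamma_\sigma,k_\sigma$. With $\kappa=k_\sigma\gamma_\sigma$, and $w$ for the correction called $w_\Omega$ there, it reads
\begin{equation}\label{eq:obs}
\begin{cases}
\dot{\hat R}=\hat R\sk{\Omega_m}-\sk{w}\hat R\\
\dot{\hat P}=\hat V-\sk{w}\hat P-w_V\\
\dot{\hat V}=\hat Ra_m-\sk{w}\hat V-w_a\\
\dot{\hat\sigma}=h-\kappa\hat\sigma\\
w=-k_w(J+1)\Upsilon-D\Upsilon\\
w_V=\sk{p_c}w-k_vz,\qquad w_a=-g-k_az,
\end{cases}
\end{equation}
where
\begin{align*}
D&=\frac{J+2}{4(J+1)}\,\hat R\diag(\hat\sigma)\hat R^\top,\\
h_i&=\frac{\gamma_\sigma}{8}(J+2)e^{J}(\hat R^\top\Upsilon)_i^2,\qquad i=1,2,3.
\end{align*}
The estimate $\hat R$ must stay on $\SO$, so its equation is read in the Stratonovich sense. Its It\^o form is
\begin{align}
d\hat R&=(\hat R\sk{\Omega}-\sk{w}\hat R)\,dt+\hat R\,dN,\label{eq:ito}\\
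dN&=\sk{\Q\,d\beta_\Omega}+\tfrac12\big(\Q^2-\Tr(\Q^2)\I\big)\,dt.\nonumber
\end{align}

The theorem of \cite{hashim} is the last sentence of the following statement. It is stated there under Assumption~\ref{as:landmarks}, which turns out not to be needed.

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:problem}, for all positive gains and every initial condition, the observer \eqref{eq:obs} has a unique strong solution on $[0,\infty)$. There is an $\alpha>0$, depending only on the gains, such that for every $m\ge2$,
\begin{equation}\label{eq:main}
\|x(t)\|_{L^m}\le C\big(e^{-\alpha t}\|x(0)\|+1+\nu^2\big),\qquad t\ge0.
\end{equation}
The same bound holds for $\hat R,\hat P,\hat V,\hat\sigma,w,w_V$, and $w_a$. In particular, all closed-loop signals are almost SGUUB in the mean square.
\end{thm}

\begin{proof}
\emph{Attitude and adaptation.} The equations for $(\hat R,\hat\sigma)$ are smooth in the state and contain neither $\hat P$ nor $\hat V$. Since $\SO$ is compact, $J$, $\Upsilon$, and $h$ are bounded. Thus every path satisfies
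\begin{equation}\label{eq:sig}
\|\hat\sigma(t)\|\le e^{-\kappa t}\|\hat\sigma(0)\|+C,
\end{equation}
and this subsystem has a unique solution for all time. So does the subsystem for $(\hat P,\hat V)$, which is linear with locally bounded coefficients.

\emph{Position and velocity.} Put $S=\tilde R^\top=\hat RR^\top$ and
\[
Y=(P-p_c\mid V),\quad \hat Y=(\hat P-p_c\mid\hat V),\quad Z=SY-\hat Y.
\]
By \eqref{eq:z}, the first column of $Z$ is $z$. Equations \eqref{eq:true}, \eqref{eq:obs}, and \eqref{eq:ito}, with $\sk{p_c}w=-\sk{w}p_c$, give
\begin{align*}
dS&=-\sk{w}S\,dt+\hat R\,dN\,R^\top,\\
S\,dY&=(SV\mid\hat Ra+Sg)\,dt,\\
d\hat Y&=-\sk{w}\hat Y\,dt+(\hat V+k_vz\mid\hat Ra+g+k_az)\,dt\\
&\quad+(0\mid\hat R\Q\,d\beta_a).
\end{align*}
As $Y$ has finite variation, $dZ=dS\,Y+S\,dY-d\hat Y$. That is,
\begin{equation}\label{eq:Z}
dZ=(-\sk{w}Z+ZA)\,dt+dF,\quad A=\begin{bmatrix}-k_v&-k_a\\1&0\end{bmatrix},
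\end{equation}
where
\[
dF=\hat R\,dN\,R^\top Y+\big(0\mid(S-\I)g\,dt-\hat R\Q\,d\beta_a\big).
\]
The drift of $F$ is bounded by $C(\sqrt r+\nu^2)$ and its diffusion coefficient by $C\nu$. The characteristic polynomial of $A$ is $s^2+k_vs+k_a$, so $\|e^{At}\|\le Ce^{-\alpha t}$ for some $\alpha\in(0,\kappa]$.

In \eqref{eq:Z} the rotation acts on the left and the gains act on the right, so they can be integrated separately. Solve $\dot T=T\sk{w}$, $T(0)=\I$, path by path. Then $T$ is adapted, has finite variation, and takes values in $\SO$. Hence $d(TZ)=TZA\,dt+T\,dF$, and
\begin{equation}\label{eq:voc}
T(t)Z(t)=Z(0)e^{At}+\int_0^tT(s)\,dF(s)\,e^{A(t-s)}.
\end{equation}
Multiplication by $T$ preserves norms. Applying the triangle inequality to the drift in \eqref{eq:voc} and \eqref{eq:bdg} to the Brownian part, we get
\begin{multline}\label{eq:Zbound}
\|Z(t)\|_{L^m}\le C\Big(e^{-\alpha t}\|Z(0)\|+\nu+\nu^2\\
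+\int_0^te^{-\alpha(t-s)}\big\|\sqrt{r(s)}\big\|_{L^m}\,ds\Big).
\end{multline}
The integral is at most $1/\alpha$, because $r\le1$. Finally,
\begin{equation}\label{eq:back}
\big(\tilde P-(\I-\tilde R)p_c\mid\tilde V\big)=\tilde RZ,\qquad \hat Y=SY-Z.
\end{equation}
So $\|Z(0)\|\le C\|x(0)\|$, and every signal in the theorem is bounded by $C(1+\nu+\|\hat\sigma\|+\|Z\|)$. Now \eqref{eq:sig} and \eqref{eq:Zbound} give the result.
\end{proof}

\begin{rem}
The noise is also described in two other ways in \cite{hashim}, and the proof covers both. First, one may regard $\Omega_m,a_m$ as given and put the noise in the true state:
\begin{align*}
dR&=R\sk{\Omega_m}\,dt+R\,dN^\top,\\
dV&=(Ra_m+g)\,dt-R\Q\,d\beta_a.
\end{align*}
Since $\beta_\Omega$ and $\beta_a$ are independent, the equations for $S$ and $Z$ are unchanged, and it suffices that $\sup_t\|Y(t)\|_{L^m}<\infty$. Second, if the noises are ordinary bounded signals, then $F$ has only a bounded drift, and \eqref{eq:voc} bounds every path.
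\end{rem}

\subsection{Nonlinear Stochastic Observer with Unknown Gravity}

For unknown $g$, the observer in \cite{hashim} uses gains $\mu,\gamma_g>0$ and
\begin{equation}\label{eq:grav}
w_a=-\hat g-k_az,\qquad \dot{\hat g}=-\sk{w}\hat g+\mu\gamma_gz.
\end{equation}

\begin{cor}\label{cor:grav}
If $k_vk_a>\mu\gamma_g$, then Theorem~\ref{thm:main} holds for the observer modified by \eqref{eq:grav}, with $g-\tilde R\hat g$ appended to $x$.
\end{cor}

\begin{proof}
Append the column $g$ to $Y$ and the column $\hat g$ to $\hat Y$. The same subtraction gives \eqref{eq:Z} with
\[
A=\begin{bmatrix}-k_v&-k_a&-\mu\gamma_g\\1&0&0\\0&1&0\end{bmatrix}
\]
and $dF=\hat R\,dN\,R^\top Y-(0\mid\hat R\Q\,d\beta_a\mid0)$. The polynomial $s^3+k_vs^2+k_as+\mu\gamma_g$ is Hurwitz exactly when $k_vk_a>\mu\gamma_g$. The rest of the proof is unchanged.
\end{proof}

A gain condition is necessary here. Two solutions that differ only in $Z(0)$ share $T$ and $F$. By \eqref{eq:voc}, they can separate exponentially when $k_vk_a<\mu\gamma_g$.

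\section{Size of the Ultimate Bound}\label{sec:size}

Ultimate boundedness does not say that the bound is small, and for the attitude it comes from compactness alone. This section shows that the bound is small when the noise is small and nondegenerate. That noise drives a gradient flow away from its saddles is a familiar principle \cite{pemantle}; see \cite{li} for a closely related flow on a sphere. We implement it with the smoothing of the absolute value used to prove Tanaka's formula.

\begin{thm}\label{thm:size}
In the setting of Theorem~\ref{thm:main} or Corollary~\ref{cor:grav}, let Assumption~\ref{as:landmarks} hold. Suppose that $0<\nu\le1$ and that $\Q(t)\succeq\theta\nu\I$ for all $t$ and some $\theta>0$. Then, from every initial condition,
\[
\E\|x(t)\|^2\le C_0e^{-c\nu t}+C\|\sigma\|^2,\qquad t\ge0.
\]
Here $c,C$ may also depend on $\theta$, and $C_0$ depends in addition on a bound for $\|x(0)\|$. None of them depends on $\nu$.
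\end{thm}

\begin{proof}
Let $(q_0,q)$ be a continuous unit quaternion for $\tilde R$, and let $\Mb=\Tr(M)\I-M$. By Assumption~\ref{as:landmarks}, $M\succeq0$ has rank at least two, so $\Mb\succ0$. The identities \eqref{eq:quat} of the Appendix therefore give
\[
cr\le J\le Cr,\qquad \|\Upsilon\|^2\le Cr,\qquad q^\top\Upsilon=2q_0J.
\]
Write $\LL$ for the drift of an It\^o process. Since $h_i\ge0$, we have $\hat\sigma_i(t)\ge-e^{-\kappa t}\|\hat\sigma(0)\|$. Thus $D\succeq-\frac12k_w\I$ after a time $t_0$ determined by $\|\hat\sigma(0)\|$. For $t\ge t_0$, equation \eqref{eq:dJ} and the bound $\|h\|\le C\|\Upsilon\|$ give
\begin{align*}
\LL J&\le-\tfrac14k_w\|\Upsilon\|^2+C\nu^2,\\
\LL\|\hat\sigma\|^2&\le-2\kappa\|\hat\sigma\|^2+C\|\hat\sigma\|\|\Upsilon\|.
\end{align*}
Put $\rho=(q_0^2+\nu^2)^{1/2}$. By \eqref{eq:dq} and It\^o's formula,
\begin{align*}
\LL\rho&=\frac{q_0}{\rho}\Big(k_w(J+1)Jq_0+\tfrac12q^\top D\Upsilon-\tfrac18\Tr(\Q^2)q_0\Big)\\
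&\quad+\frac{\nu^2}{8\rho^3}\|\Q\hat R^\top q\|^2\\
&\ge cr\Big(\frac{q_0^2}{\rho}+\frac{\nu^4}{\rho^3}\Big)-C\|\hat\sigma\|\|\Upsilon\|-C\nu^2.
\end{align*}
The last bracket equals $(q_0^4+q_0^2\nu^2+\nu^4)/\rho^3\ge\frac34\rho$. Define
\[
U=\sqrt{1+\nu^2}-\rho+\|\hat\sigma\|^2+BJ.
\]
For a large constant $B$, Young's inequality absorbs the terms $\|\hat\sigma\|\|\Upsilon\|$ and leaves
\begin{equation}\label{eq:U}
\LL U\le-c\rho r-\kappa\|\hat\sigma\|^2+C\nu^2.
\end{equation}
Since $\sqrt{1+\nu^2}-\rho=r/(\sqrt{1+\nu^2}+\rho)\in[r/3,r]$, the process $U$ lies between constant multiples of $r+\|\hat\sigma\|^2$. Using first $\rho\ge\nu$ and then $\rho\ge q_0^2=1-r$ in \eqref{eq:U}, we obtain
\begin{align}
\LL U&\le-c\nu U+C\nu^2,\label{eq:U1}\\
\LL U&\le-cU+CU^2+C\nu^2.\label{eq:U2}
\end{align}
The martingale part of $dU$ is $-\frac12(q_0q/\rho+B\Upsilon)^\top\hat R\Q\,d\beta_\Omega$, whose quadratic variation has rate at most $C\nu^2U$. So \eqref{eq:U1} gives
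\[
\LL(U^2)\le-2c\nu U^2+C\nu^2U\le-c\nu U^2+C\nu^3.
\]
By \eqref{eq:sig}, $U\le C_0$ on every path. We may therefore take expectations, and absorb the interval $[0,t_0]$ into $C_0$. Gr\"onwall's inequality gives $\E U^2\le C_0e^{-c\nu t}+C\nu^2$. Inserting this into \eqref{eq:U2} gives a bound of the same form for $\E U$, after decreasing $c$. This controls $\E r$ and $\E\|\hat\sigma\|^2$. Then \eqref{eq:Zbound} with $m=2$ controls $\E\|Z\|^2$, after decreasing $c$ once more. By \eqref{eq:back}, $\|x\|^2\le C(r+\|\hat\sigma\|^2+\|Z\|^2+\nu^2)$, which finishes the proof.
\end{proof}

The rate in Theorem~\ref{thm:size} tends to zero with $\nu$. For fixed gains, excluding $\tilde R(0)\in\mathbb{U}_s$ does not prevent this.

\begin{prop}\label{prop:saddle}
Let $\Q=0$, $R\equiv\I$, and $\Mb=\diag(\lambda_1,\lambda_2,\lambda_3)$ with $0<\lambda_1<\lambda_2<\lambda_3$. For any positive gains there is a solution with $\tilde R(0)\notin\mathbb{U}_s$, all $\hat\sigma_i(0)>0$, and $r(t)\to1$.
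\end{prop}

\begin{proof}
The system for $(q_0,q,\hat\sigma)$ is smooth and autonomous, with an equilibrium at $q_0=0$, $q=(1,0,0)^\top$, $\hat\sigma=0$. The terms $D\Upsilon$ and $h$ vanish there to second order. With $k=\frac12k_w(1+\lambda_1/2)$, the linearization is
\[
\dot q_0=k\lambda_1q_0,\quad \dot q_j=-k(\lambda_j-\lambda_1)q_j,\quad \dot{\hat\sigma}=-\kappa\hat\sigma,
\]
for $j=2,3$. By the stable manifold theorem \cite[Sec.~2.7]{perko}, there is a locally invariant smooth graph $q_0=\phi(q_2,q_3,\hat\sigma)$ whose points converge to the equilibrium. Suppose that $\phi=0$ wherever all $\hat\sigma_i>0$. Invariance then forces $q^\top D\Upsilon=0$ on an open subset of $\{q_0=0\}$. On that set $\hat R^\top q=q$ and $\hat R^\top\Upsilon=q\times\Mb q$, so $q^\top D\Upsilon$ is a positive multiple of
\[
q_1q_2q_3\big(\hat\sigma_1(\lambda_3-\lambda_2)+\hat\sigma_2(\lambda_1-\lambda_3)+\hat\sigma_3(\lambda_2-\lambda_1)\big).
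\]
This vanishes on no open set. Hence the graph contains a point with $q_0\ne0$ and all $\hat\sigma_i>0$, which is the required initial condition.
\end{proof}

Start from this initial condition with $\Q=(\nu/\sqrt3)\I$. As $\nu\to0$, the solution converges in probability at each fixed time to the noise-free one. So no bound $\E r(t)\le C_0e^{-\eta t}+C\nu^2$ can hold with $C_0$, $C$, and $\eta>0$ all independent of $\nu$.

\section{Conclusion}\label{sec:conclusion}

Mean-square boundedness of the observer of \cite{hashim} follows from the compactness of $\SO$ and the explicit formula \eqref{eq:voc}. With known gravity, positivity is the only condition on the gains. With unknown gravity, it suffices to add $k_vk_a>\mu\gamma_g$. For non-collinear landmarks and small, uniformly nondegenerate noise, the ultimate mean-square error is $O(\|\sigma\|^2)$ from every initial attitude.

\section*{Appendix}
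\begin{center}\textbf{Quaternion Form of the Attitude Error}\end{center}

These standard formulas are needed only in Section~\ref{sec:size}. Write $\tilde R=\I+2q_0\sk{q}+2\sk{q}^2$ with $q_0^2+\|q\|^2=1$. The identities $\sk{q}^2=qq^\top-\|q\|^2\I$, $M\sk{q}+\sk{q}M=\sk{\Mb q}$, and $Mqq^\top-qq^\top M=-\sk{q\times\Mb q}$ give
\begin{equation}\label{eq:quat}
r=\|q\|^2,\quad J=\tfrac12q^\top\Mb q,\quad \Upsilon=q_0\Mb q-q\times\Mb q.
\end{equation}
Let $d\xi=w\,dt-\hat R\Q\,d\beta_\Omega$. Transposing the equation for $S$ yields
\[
d\tilde R=\tilde R\sk{d\xi}+\tfrac12R\big(\Q^2-\Tr(\Q^2)\I\big)\hat R^\top dt.
\]
Since $\Tr(M\tilde R\sk{y})=-2\Upsilon^\top y$, it follows that
\begin{equation}\label{eq:dJ}
dJ=\tfrac12\Upsilon^\top d\xi+\epsilon\,dt,\qquad|\epsilon|\le C\nu^2.
\end{equation}
The Stratonovich form of the equation for $\tilde R$ is $d\tilde R=\tilde R\sk{\circ\,d\xi}$. It lifts to $dq_0=-\frac12q^\top\circ d\xi$ and $dq=\frac12(q_0\I+\sk{q})\circ d\xi$. In It\^o form, the first of these is
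\begin{equation}\label{eq:dq}
dq_0=-\tfrac12q^\top d\xi-\tfrac18\Tr(\Q^2)q_0\,dt.
\end{equation}

\end{document}
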